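\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,a4wide}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{A short proof of the Hendriks--van Zuijlen bounds for equally weighted sums of Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n$ be the sum of $n$ independent Rademacher random variables, let $0<\xi\le1$, and put $P_n=\P\{|S_n|\le\xi\sqrt n\}$. Hendriks and van Zuijlen divided the indices $n$ into explicit blocks and showed that the minimum of $P_n$ on a block is attained at its right end, and that these minima increase strictly. This gives sharp lower bounds for $P_n$. We give a short, self-contained proof of their theorem for all $\xi\in(0,1]$. As in their proof, the problem is reduced to a bound on a sum of reciprocals. That bound is obtained here without case distinctions, from one auxiliary integer and the Cauchy--Schwarz inequality.
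\end{abstract}

\section{Introduction and result}

Consider independent random signs $\epsilon_1,\epsilon_2,\ldots$, each equal to $1$ or $-1$ with probability $1/2$. A question of Tomaszewski, recorded in \cite{G} and studied in \cite{HK}, asks whether $\P\{|\sum_{i=1}^n a_i\epsilon_i|\le1\}\ge1/2$ for every unit vector $(a_1,\ldots,a_n)$. Van Zuijlen \cite{Z} proved this for equal weights, and Keller and Klein \cite{KK} proved it in general. For equal weights more precise information is available, also for intervals narrower than one standard deviation. Fix $\xi\in(0,1]$ and, for integers $n\ge0$, write
\[
S_n=\epsilon_1+\cdots+\epsilon_n,\qquad P_n=\P\{|S_n|\le\xi\sqrt n\},
\]
with $S_0=0$. The sequence $(P_n)$ oscillates. Its lower envelope is described by the following theorem of Hendriks and van Zuijlen \cite[Theorem 1]{HZ}, in which $\Phi$ is the standard normal distribution function.

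\begin{thm}\label{main}
Let $0<\xi\le1$. For integers $k\ge0$ put
\[
n_k=2\left\lceil\frac{k^2/\xi^2+k}{2}\right\rceil-k-1,\qquad
C_k=\{n\ge0: n_k\le n<n_{k+1}\},\qquad Q_k^-=P_{n_{k+1}-1}.
\]
Then
\begin{itemize}
\item[a.] $P_n=\P\{|S_n|\le k\}$ for $n\in C_k$;
\item[b.] $Q_k^-=\min_{n\in C_k}P_n$ whenever $C_k$ is nonempty;
\item[c.] the sequence $(Q_k^-)_{k\ge0}$ is strictly increasing;
\item[d.] $\lim_{k\to\infty}Q_k^-=2\Phi(\xi)-1$;
\item[e.] $P_n\ge Q_1^-=P_{n_2-1}$ for all $n\ge n_1$.
\end{itemize}
\end{thm}

\noindent
Two comments on the statement are needed.
\begin{itemize}
\item[i)] The only empty block is $C_0$ for $\xi=1$. There $Q_0^-=P_{-1}$ is not yet defined, and we set it equal to $0$.
\item[ii)] In \cite{HZ} the limit in d is printed as $1-2\Phi(\xi)$, which is a sign misprint.
\end{itemize}
Part e can be made explicit, as in \cite[Corollary 2]{HZ}.

\begin{cor}\label{cor}
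Let $0<\xi\le1$ and $m=\lceil2/\xi^2\rceil-1$. Then $\min_{n\ge n_1}P_n=\binom{2m}{m}4^{-m}$. In particular, $\min_{n\ge2}P_n$ equals $1/2$ for $\xi=1$, equals $3/8$ for $2/3\le\xi^2<1$, and equals $5/16$ for $1/2\le\xi^2<2/3$.
\end{cor}

The difficulty lies in part c. From one minimum to the next, the probability gains one atom of the distribution and then suffers a series of small losses. This comparison is due to \cite{Z} for $\xi=1$. Its extension to $\xi\le1$, and its reduction to an inequality $\sum k/j\le1$, are due to \cite{HZ}, and we keep that plan. In \cite{HZ}, which contains the only proof for all $\xi\le1$ that we have seen, the inequality is checked in four cases, by locating the extreme admissible parameters and computing a rational function in each.

The new ingredient is the proof of Lemma \ref{lem}. For a block with ends $a$ and $b$, the integer $d=\frac12((k+1)a-(k-1)b)$ turns out to be positive and to control the length of the block, for every $k\ge2$. This gives $k(b-a)<2\sqrt{ab}$, and Cauchy--Schwarz does the rest. The reduction is shorter too. Part a is read off from the definition of $n_k$, so the study in \cite{HZ} of an auxiliary floor function is not needed, and one identity for a half-open interval serves for both b and c. The only outside result used is the central limit theorem, for d.

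\section{Preliminaries}

Fix an integer $k\ge0$ and write
\[
p_n=\P\{S_n=k\},\qquad F_n=\P\{-k<S_n\le k\}.
\]
Then $p_n=0$ when $n+k$ is odd. We need two standard facts. The first is
\begin{equation}\label{loss}
F_{n-1}-F_n=\frac kn\,p_n\qquad(n\ge1).
\end{equation}
For $k=0$ both sides vanish. For $k\ge1$, the $n$th step leaves $(-k,k]$ if it is $k\to k+1$ or $-k+1\to-k$, and enters $(-k,k]$ if it is $-k\to-k+1$ or $k+1\to k$. By symmetry the first and third of these steps are equally likely, and the second is as likely as $k-1\to k$. Hence
\[
F_{n-1}-F_n=\P\{S_n=k,\ \epsilon_n=1\}-\P\{S_n=k,\ \epsilon_n=-1\}
=\E\bigl[\epsilon_n\mathbf 1_{\{S_n=k\}}\bigr].
\]
By exchangeability we may replace $\epsilon_n$ by $S_n/n$ in the expectation, which gives (\ref{loss}). (By the reflection principle, (\ref{loss}) is the classical first passage formula; see \cite[Chapter III]{F}.)

The second fact, also used in \cite{HZ}, follows from $p_n=2^{-n}\binom{n}{(n+k)/2}$. If $k\ge2$, $n\ge k^2$ and $n+k$ is even, then $n-2\ge k$, so that
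\begin{equation}\label{ratio}
p_{n-2}>0\qquad\text{and}\qquad\frac{p_n}{p_{n-2}}=\frac{n^2-n}{n^2-k^2}\le1.
\end{equation}

\section{The original problem}

Put $\lambda=1/\xi^2\ge1$. The definition of $n_k$ says that $n_k+1$ is the least integer that has the parity of $k$ and is at least $\lambda k^2$. In particular,
\begin{equation}\label{nk}
\lambda k^2-1\le n_k<\lambda k^2+1.
\end{equation}
Thus $n_{k+1}-n_k$ is odd and exceeds $-1$, so it is positive. Since $n_0=-1$, every $n\ge0$ lies in exactly one block $C_k$.

\begin{proof}[Proof of Theorem \ref{main}]
a. Let $n\in C_k$. Every possible value $j$ of $|S_n|$ has the parity of $n$, and for such $j$
\[
j\le\xi\sqrt n\iff n\ge n_j+1\iff n\ge n_j\iff j\le k.
\]

b. Write $a=n_k$ and $b=n_{k+1}-1$. Both have the parity of $k+1$. For $n\in C_k$, part a and symmetry give $P_n=F_n+p_n$. Since $F_n$ is nonincreasing by (\ref{loss}) and $p_b=0$,
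\[
P_n\ge F_n\ge F_b=P_b=Q_k^-.
\]

c. As $n_1-1$ is odd and $n_2-1$ is even, part a (with our convention for $\xi=1$) gives
\begin{equation}\label{first}
Q_0^-=0<\P\{S_{n_2-1}=0\}=Q_1^-.
\end{equation}
Now let $k\ge2$, with $a$ and $b$ as above, and let $J=\{a+1,a+3,\ldots,b-1\}$. We have $Q_k^-=F_b$ and $Q_{k-1}^-=\P\{|S_{a-1}|\le k-1\}=F_{a-1}-p_{a-1}$. Since $a+1\ge k^2$, (\ref{ratio}) shows that $p_{a-1}>0$ and that $p_j\le p_{a-1}$ for $j\in J$. Summing (\ref{loss}) over $a\le n\le b$, we obtain
\[
Q_k^--Q_{k-1}^-=p_{a-1}-\sum_{j\in J}\frac kj\,p_j
\ \ge\ p_{a-1}\Bigl(1-\sum_{j\in J}\frac kj\Bigr).
\]
By (\ref{nk}), $a\ge\lambda k^2-1$ and $b<\lambda(k+1)^2$. So the right side is positive by Lemma \ref{lem} in the Appendix.

d. By the central limit theorem $P_n\to2\Phi(\xi)-1$, and $n_{k+1}-1\to\infty$.

e. Each $n\ge n_1$ lies in a block $C_k$ with $k\ge1$, and $P_n\ge Q_k^-\ge Q_1^-$ by b and c.
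\end{proof}

Corollary \ref{cor} follows from e and (\ref{first}), because $n_2-1=2\lceil2\lambda\rceil-2=2m$. In the three ranges listed there, $n_1\le2$ and $m=1,2,3$ respectively.

\section{Examples}

The following examples, all with $k=2$, are not needed for the proof. They show how little room there is in the estimates.

For $\xi=1$ the block $C_2$ has ends $a=3$ and $b=7$, and
\[
Q_2^--Q_1^-=p_2-\tfrac24p_4-\tfrac26p_6=\tfrac14-\tfrac18-\tfrac5{64}=\tfrac3{64}.
\]
The strictness of $b<\lambda(k+1)^2$ is essential. If $b=9$ were allowed, the integer $d$ would be $0$, and indeed $\P\{|S_9|\le2\}=\frac{63}{128}<\frac12=Q_1^-$.

For $\xi=\sqrt{2/3}$ the ends are $a=5$ and $b=13$, so $d=1$. The inequality $ab>k^2\ell^2$ of the Appendix reads $65>64$, and $\sum_{j\in J}k/j=\frac{19}{20}$.

\section*{Appendix}

It remains to bound the sum of reciprocals.

\begin{lem}\label{lem}
Let $k\ge2$, $\ell\ge0$ and $a$ be integers, let $b=a+2\ell$, and let $J=\{a+1,a+3,\ldots,b-1\}$. If $a\ge\lambda k^2-1$ and $b<\lambda(k+1)^2$ for some real $\lambda\ge1$, then $\sum_{j\in J}1/j<1/k$.
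\end{lem}

\begin{proof}
Put $d=a-(k-1)\ell$. The bounds on $a$ and $b$ give
\begin{align*}
2d&=(k+1)a-(k-1)b>(k+1)\bigl(\lambda k^2-1-\lambda(k^2-1)\bigr)=(k+1)(\lambda-1),\\
2\ell&=b-a<\lambda(2k+1)+1\le2\lambda(k+1).
\end{align*}
So $d>0$ and $\ell<\lambda(k+1)<k+1+2d$. Since $d$ and $\ell$ are integers, $d\ge1$ and $\ell\le k+2d\le kd+kd$. Therefore
\[
ab=(k\ell+d)^2-\ell^2=k^2\ell^2+\ell(2kd-\ell)+d^2>k^2\ell^2.
\]
The set $J$ has $\ell$ elements, so Cauchy--Schwarz and telescoping yield
\[
\Bigl(\sum_{j\in J}\frac1j\Bigr)^2\le\ell\sum_{j\in J}\frac1{j^2-1}
=\frac\ell2\Bigl(\frac1a-\frac1b\Bigr)=\frac{\ell^2}{ab}<\frac1{k^2}.\qedhere
\]
\end{proof}

\noindent
The last display is a discrete form of the usual proof of the classical inequality $\log(b/a)\le(b-a)/\sqrt{ab}$ between the geometric and logarithmic means.

\end{document}
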